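# Learning to Imitate a User From Untrusted Batches: From Linear to Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Li, and Moitra [CLM20b] learn a distribution on $[n]$ with $s$ polynomial pieces from $\widetilde O(s^2/\epsilon^2)$ batches of size $k$, an $\epsilon$-fraction of which are adversarial. Jain and Orlitsky [JO21] later reduced this to $\widetilde O(s/\epsilon^2)$. Both guarantees are in total variation, so they concern an observer who sees one sample from the learned distribution. We ask what it costs to fool an observer who sees $m\le k$ samples. The case $m=k$ asks for batches that pass for those of an honest user.

The best possible error is $\widetilde\Theta(\epsilon\sqrt{m/k})$, and with unlimited computation $\widetilde O(s/\epsilon^2)$ batches suffice for every $m$. We give a polynomial-time algorithm that attains this error from
$$\widetilde O\big(\min\{n,\ sm,\ s^2\}/\epsilon^2\big)$$
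batches. This bound is optimal for statistical query algorithms up to logarithmic factors, and its exponents are optimal for all polynomial-time algorithms under the planted clique conjecture. In this sense, the quadratic bound of [CLM20b] is the true cost of imitating a user once $k\ge s$ and $n\ge s^2$.

## 1 Introduction

In the untrusted batches model of Qiao and Valiant [QV18], each of $N$ users reports $k$ samples. Honest users draw from an unknown distribution $\mu$ on $[n]$, or from one within total variation distance $\omega$ of it. An $\epsilon$-fraction of the users report whatever they like. When $\omega=0$, the optimal error in total variation is $\Theta(\epsilon/\sqrt k)$.

If $\mu$ is close to a piecewise polynomial, the number of batches can be far smaller than $n$. The algorithm of [CLM20b] filters the batches using an unrounded semidefinite relaxation of the vectors with few sign changes. It needs a number of batches quadratic in the number of pieces. A nearly linear number also suffices in polynomial time [JO21], which suggests that the quadratic dependence was an artifact.

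Now suppose that the estimate $\nu$ is used to generate synthetic users. Then closeness in total variation is too weak. If $\nu$ moves mass $\epsilon/\sqrt k$ to a symbol that $\mu$ never produces, it has optimal total variation error. Yet for $k\gg\epsilon^{-2}$, almost every batch from $\nu$ contains that symbol and is recognizably fake. The relevant loss is
$$\mathrm{TV}_m(\mu,\nu)\triangleq d_{\mathrm{TV}}(\mu^{\otimes m},\nu^{\otimes m}),$$
the advantage of an observer who sees $m$ samples. The guarantees above bound it only by $\widetilde O(m\epsilon/\sqrt k)$. The statistical optimum is $\widetilde\Theta(\epsilon\sqrt{m/k})$, and a nearly linear number of batches attains it for every $m\le k$ (Section 2.6).

How many batches does an *efficient* learner need to reach this optimum? We show that the answer depends on $m$.

**Theorem 1.1 (Informal, see Theorem 4.1).** *Let $1\le m\le k$, and let $\mu$ be within $\eta$ in $\mathrm{TV}_m$ of an $s$-piecewise degree-$d$ distribution. Put $t=s(d+1)$. From $\widetilde O(\min\{n,tm,t^2\}/\epsilon^2)$ corrupted batches, a polynomial-time algorithm finds an $s$-piecewise degree-$d$ distribution $\nu$ with*
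$$\mathrm{TV}_m(\mu,\nu)=O\left(\eta+m\omega+\epsilon\sqrt{\frac{m\log(1/\epsilon)}{k}}+\frac{\epsilon m\log(1/\epsilon)}{k}\right).$$

For $m=1$ and $k\ge\log(1/\epsilon)$, this is the error of [CLM20b] with the nearly linear number of batches of [JO21]. For $m=k$ and $\eta=\omega=0$, it learns the law of an entire honest batch to within $O(\epsilon\log(1/\epsilon))$. In particular, it learns $\mu$ to squared Hellinger distance $O(\epsilon\log(1/\epsilon)/k)$.

**Theorem 1.2 (Informal, see Theorems 5.1 and 5.2).** *Consider learning $s$-piecewise constant distributions to error $\widetilde O(\epsilon\sqrt{m/k})$ in $\mathrm{TV}_m$, where $k$ is at least polylogarithmic. A statistical query algorithm with polynomially many queries needs the equivalent of $\widetilde\Omega(\min\{n,sm,s^2\}/\epsilon^2)$ batches. Under the planted clique conjecture, no polynomial-time algorithm succeeds with $\min\{sm,s^2\}^{1-\Omega(1)}\,\mathrm{poly}(\log(nk)/\epsilon)$ batches.*

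The bounds match when the degree is constant or polylogarithmic. We do not determine the optimal dependence on larger $d$, or the logarithmic factors.

### 1.1 High-Level Argument

**Tests of Small Variance.** Total variation is witnessed by bounded test functions $h$. An observer with $m$ samples can add up $h$ over all of them, so $\mathrm{TV}_m$ is governed by bounded tests of variance at most $1/m$. These tests fluctuate less within an honest batch, and we must estimate their means correspondingly more accurately. For piecewise polynomials, it suffices to use tests with $\widetilde O(t)$ constant pieces.

**A Relaxation That Moves With the Estimate.** The variance constraint involves the unknown $\mu$, so we impose it under the filter's current estimate, which the adversary influences. The adversary could also inflate the variance predicted by that estimate, and hide corruptions beneath the Jain–Orlitsky correction term. One lemma handles both problems: the diagonal of any feasible matrix is itself a bounded combination of feasible tests (Lemma 3.3). As in [CLM20b], nothing is rounded.

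**Two Bounds for One Matrix.** The number of batches is determined by the fluctuations of a normalized covariance matrix indexed by dyadic intervals. A spectral bound gives $\min\{n,tm\}$, and an entrywise bound gives $t^2$.

**Where the Hardness Comes From.** An observer with $m$ samples can notice a change on a set of mass $1/m$. A histogram can spread such a set over about $s$ out of $sm$ equal cells. Locating those cells despite corruptions is a robust sparse estimation problem with sparsity $s$ and dimension $sm$. When $m=1$ the problem is dense, which explains why total variation shows no gap.

### 1.2 Related Work

Efficient algorithms for untrusted batches were given in [CLM20a, JO20a] and developed for structured distributions in [CLM20a, CLM20b, JO20b, JO21]. Kamath et al. [KMM+26] give a private algorithm and statistical query evidence that the factor $\sqrt{\log(1/\epsilon)}$ is needed. All of these results concern $m=1$. We take the variance correction from [JO20a], filtering without rounding from [CLM20b], and the downweighting scheme from the filtering literature [DKK+16, DHL19].

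The closest work in technique is that of Arulandu, Diakonikolas, Kane, and Li [ADKL25]. They robustly learn binary product distributions to error $O(\epsilon\log(1/\epsilon))$, from a number of samples polynomial in the dimension. They characterize total variation between products through bounded tests of small variance, and filter over a relaxation of those tests. Lemma 2.5 and the unstructured case $m=k$ of our algorithm are multinomial analogues of their results. Our contribution is the structured relaxation and the matching bounds across all $m$.

Compton and Li [CL26] learn structured densities in Hellinger distance from nearly linearly many samples, without batches. Theorem 1.2 indicates that this efficiency does not extend to large untrusted batches. Like their work, Lemma 2.7 rests on quantizing a likelihood ratio [BNOP21, PJL23]. Fitting pieces by convex and dynamic programming follows [CDSS14, ADLS17].

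For robust sparse Gaussian means, the $\ell_1$ relaxation and its quadratic sample size appear in [BDLS17], with lower bounds in [DKS17, BB20]. Section 5 uses the correlation method of [FGR+17], the Gaussianization of [MW15], and the rotation idea of [BB20].

**Roadmap.** Section 2 reduces learning in $\mathrm{TV}_m$ to estimating the masses of a few intervals. Section 3 defines the semidefinite program, and Section 4 analyzes the filter. Section 5 proves the lower bounds. Appendix A contains the concentration argument.

## 2 Technical Preliminaries

### 2.1 Notation

- For $x\in\mathbb R^n$ and $I\subseteq[n]$, write $x(I)=\sum_{a\in I}x_a$. The uniform distribution is $u$.
- $\mathcal P_{s,d}$ is the set of distributions on $[n]$ that agree with a polynomial of degree at most $d$ on each part of a partition into at most $s$ intervals. We put $t=s(d+1)$.
- $\mathrm{Mul}_k(\mu)$ is the law of the empirical distribution of $k$ independent draws from $\mu$.
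- We put $\Lambda=\ln(1/\epsilon)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. The symbol $\widetilde O$ hides a fixed power of the logarithm of $nk/\epsilon$, and in Appendix A also of $N$.

### 2.2 The Generative Model

For each $i\in[N]$, an honest batch of $k$ independent samples is drawn from some $\mu_i$ with $d_{\mathrm{TV}}(\mu_i,\mu)\le\omega$. The batches are independent, and $X_i^\circ$ denotes the empirical distribution of batch $i$. An adversary inspects them and replaces at most $\epsilon N$ of them.

The learner sees the resulting batches, with empirical distributions $X_1,\dots,X_N$. Let $S_B$ be the replaced indices and $S_G$ the rest. The adversary is *additive* if $S_B$ is chosen independently of the honest data, which is the model of [CLM20b]. Our algorithm tolerates any adversary, while our lower bounds use only additive ones.

### 2.3 Elementary Facts

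**Fact 2.1 ([Pin94]).** *Let $\xi_j$ be independent mean-zero vectors in a Hilbert space, with $\|\xi_j\|\le b$ and $\sum_j\mathbb E\|\xi_j\|^2\le v$. Then $\Pr[\|\sum_j\xi_j\|>\sqrt{2vx}+bx]\le2e^{-x}$ for all $x>0$.*

**Fact 2.2 ([Tro16]).** *Let $S_i$ be independent mean-zero $p\times p'$ matrices, and let $v=\max\{\|\sum_i\mathbb ES_iS_i^\top\|,\|\sum_i\mathbb ES_i^\top S_i\|\}$. Then*
$$\mathbb E\Big\|\sum_iS_i\Big\|\lesssim\sqrt{v\log(p+p')}+\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}\log(p+p').$$

Applied to diagonal matrices, this bounds the expected maximum of several scalar sums.

**Fact 2.3 (Symmetrization and contraction [LT91]).** *Let $X_i$ be i.i.d., let $\xi_i$ be independent random signs, and let $F$ be $1$-Lipschitz with $F(0)=0$. For any uniformly bounded class of functions $f$,*
$$\mathbb E\sup_f\Big|\frac1N\sum_iF(f(X_i))-\mathbb EF(f(X_1))\Big|\le4\,\mathbb E\sup_f\Big|\frac1N\sum_i\xi_if(X_i)\Big|.$$

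### 2.4 A Proxy for $\mathrm{TV}_m$

Fix $\theta\in(0,1/4]$, which will be the target error. For $a,b\ge0$ and nonnegative vectors $f,f'$, define
$$\varphi(a,b)=\max_{|c|\le1}\{c(a-b)-\theta c^2(a+b)\},\qquad D(f,f')=\sum_{x\in[n]}\varphi(f_x,f'_x).$$
The maximizer is $(a-b)/(2\theta(a+b))$ clipped to $[-1,1]$, where $0/0=0$. Thus $\varphi(a,b)=(a-b)^2/(4\theta(a+b))$ if $|a-b|\le2\theta(a+b)$. Otherwise $\varphi(a,b)=|a-b|-\theta(a+b)\ge|a-b|/2$.

**Fact 2.4.** *The function $\varphi$ is symmetric, convex, and positively homogeneous, and hence subadditive. Moreover, $\varphi(a,c)\lesssim\varphi(a,b)+\varphi(b,c)$.*

*Proof.* The first claims hold because $\varphi$ is a maximum of linear functions. The explicit formula gives $\varphi(a,b)\asymp(a-b)^2/(\theta a+|a-b|)$. By symmetry, assume $|a-b|\ge|b-c|$, so that $|a-c|\le2|a-b|$. The function $y\mapsto y^2/(\theta a+y)$ is increasing and at most quadruples when $y$ doubles, so $\varphi(a,c)\lesssim\varphi(a,b)$. ∎

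**Lemma 2.5.** *Let $\mu,\nu$ be distributions and let $D=D(\mu,\nu)$.*

1. $\mathrm{TV}_m(\mu,\nu)\le4mD+6\sqrt{m\theta D}$.
2. *If $D\ge\theta/m$, then $\mathrm{TV}_m(\mu,\nu)>\theta/11$.*

*Proof.* For part 1 we may assume $D\le1/4$. Let $S=\{x:|\mu_x-\nu_x|>2\theta(\mu_x+\nu_x)\}$. Obtain $\pi$ from $\mu$, and $\pi'$ from $\nu$, by replacing each entry in $S$ with $\min\{\mu_x,\nu_x\}$. Each loses mass at most $2D$, and $\|\sqrt\pi-\sqrt{\pi'}\|_2^2\le4\theta D$.

The normalizations $\bar\pi,\bar\pi'$ are therefore within $2D$ of $\mu,\nu$ in total variation. Since $\|a/\|a\|-b/\|b\|\|\le2\|a-b\|/\|a\|$, they satisfy $\|\sqrt{\bar\pi}-\sqrt{\bar\pi'}\|_2^2\le32\theta D$. Now use $\mathrm{TV}_m\le m\,\mathrm{TV}_1$ and the Hellinger bound $\mathrm{TV}_m(\bar\pi,\bar\pi')\le\sqrt m\,\|\sqrt{\bar\pi}-\sqrt{\bar\pi'}\|_2$.

For part 2, let $h_x$ be the maximizer in $\varphi(\mu_x,\nu_x)$, and put
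$$a=\langle\mu-\nu,h\rangle=\sum_x|\mu_x-\nu_x||h_x|\ge D.$$
The formula for $h$ gives $\langle\nu,h^2\rangle\le a/(2\theta)$. Let $\lambda=\theta/(ma)\le1$, $z=\sum_x\mu_xe^{i\lambda h_x}$, and $z'=\sum_x\nu_xe^{i\lambda h_x}$. Taylor expansion gives
$$|z-z'-i\lambda a|\le\lambda^2a/2\le\frac{\theta}{2m},\qquad 1\ge|z'|\ge1-\frac{\lambda^2}2\langle\nu,h^2\rangle\ge1-\frac1{4m}.$$
Hence $z=z'(1+y)$ with $\theta/2\le m|y|\le2\theta\le1/2$. It follows that $|(1+y)^m-1|\ge m|y|-(m|y|)^2\ge\theta/4$. Since $|z'|^m\ge3/4$, we get $2\,\mathrm{TV}_m(\mu,\nu)\ge|z^m-z'^m|\ge3\theta/16$. ∎

**Corollary 2.6.** *Let $\mu_x=(1+z_x)/n$ be a distribution, and let $\zeta^2=\frac1n\sum_xz_x^2$. If $\|z\|_\infty\le\sqrt m\,\zeta\le1$, then $\mathrm{TV}_m(\mu,u)\ge\sqrt m\,\zeta/44$.*

*Proof.* Assume $\zeta>0$. Take $\theta=\sqrt m\,\zeta/4$ and use $c=z_x/(\sqrt m\,\zeta)$ in the definition of $\varphi$. Since $\mu+u\le3u$, this gives $D(\mu,u)\ge\zeta/\sqrt m-3\theta/m=\theta/m$. Apply Lemma 2.5(2). ∎

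### 2.5 Piecewise Polynomials and Intervals

Put $J=\lceil\log_4m\rceil$ and $\ell=\min\{n,\,8t(J+1)\}$.

**Lemma 2.7.** *Let $f,f'$ be nonnegative $s$-piecewise degree-$d$ functions. There is a partition $\mathcal I$ into at most $\ell$ intervals, refining the pieces of both, such that*
$$\sum_{I\in\mathcal I}\varphi(f(I),f'(I))\ge\frac34D(f,f')-\frac\theta m(\|f\|_1+\|f'\|_1).$$

*Proof.* Let $r=(f-f')/(2\theta(f+f'))$. Round $r$ toward zero to a function $c$ with values in $\{0,\pm2^{-J},\dots,\pm\frac12,\pm1\}$. Pointwise,
$$c(f-f')-\theta c^2(f+f')=\theta(f+f')\big(r^2-(r-c)^2\big).$$
This equals $\varphi(f,f')$ where $|r|\ge1$, and is at least $\frac34\varphi(f,f')$ where $2^{-J}\le|r|<1$. Elsewhere it vanishes, and there $\varphi(f,f')\le\theta(f+f')/m$. So any partition on whose parts $c$ is constant satisfies the inequality.

The value of $c$ is determined by the signs, in $\{-,0,+\}$, of the functions $f-f'\pm2^{1-j}\theta(f+f')$ for $0\le j\le J$. On each of the at most $2s$ common pieces, each sign changes at most $2d$ times. This gives at most $2s(1+4d(J+1))\le8t(J+1)$ intervals. ∎

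**Lemma 2.8 (Fitting).** *Let $\theta$ be smaller than an absolute constant, and suppose that $\mathrm{TV}_m(\mu,\mu')\le\theta/11$ for some $\mu'\in\mathcal P_{s,d}$. Suppose we are given a distribution $\hat\mu$ with*
$$\sum_{I\in\mathcal I}\varphi(\hat\mu(I),\mu(I))\le\theta/m\quad\text{for every family }\mathcal I\text{ of at most }\ell\text{ disjoint intervals.}\tag{1}$$
*Then in polynomial time we can find $\nu\in\mathcal P_{s,d}$ with $\mathrm{TV}_m(\mu,\nu)\lesssim\theta$.*

*Proof.* By Lemma 2.5(2), $D(\mu,\mu')<\theta/m$. By Fact 2.4, (1) then holds with $\mu'$ in place of $\mu$ and $K\theta/m$ on the right, for an absolute constant $K$. Put $\gamma=K\theta/(m\ell)$.

For an $s$-piecewise degree-$d$ function $f:[n]\to[0,1]$ with specified pieces, define
$$\mathrm{cost}(f)=\max_{\mathcal I}\sum_{I\in\mathcal I}\big(\varphi(\hat\mu(I),f(I))-\gamma\big).$$
Here $\mathcal I$ ranges over families of disjoint intervals, each contained in a piece of $f$. Splitting $\mathcal I$ into groups of at most $\ell$ intervals shows that $\mathrm{cost}(\mu')\le\ell\gamma$.

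The cost is additive over pieces. On one piece it is convex and Lipschitz in the values of the polynomial, and a dynamic program computes its value and a subgradient. Convex programming on each interval, followed by a dynamic program over the breakpoints, therefore finds $f$ with $\mathrm{cost}(f)\le2\ell\gamma$.

Let $\mathcal I$ be the partition that Lemma 2.7 gives for $f$ and $\mu'$. Then $\sum_{\mathcal I}\varphi(\hat\mu(I),f(I))\le3\ell\gamma$, so Fact 2.4 gives $\sum_{\mathcal I}\varphi(\mu'(I),f(I))\lesssim\theta/m$. By subadditivity, $\varphi(1,\|f\|_1)\lesssim\theta/m$, which forces $\|f\|_1\in[1/2,2]$. Lemma 2.7 now gives $D(\mu',f)\lesssim\theta/m$.

Output $\nu=f/\|f\|_1$. By homogeneity, $D(f,\nu)=\varphi(\|f\|_1,1)\lesssim\theta/m$. Hence $D(\mu,\nu)\lesssim\theta/m$ by Fact 2.4, and Lemma 2.5(1) finishes the proof. ∎

### 2.6 Learning With Unlimited Computation

Error $\Omega(\epsilon\sqrt{m/k})$ is unavoidable. Take $n=2$ and $\zeta=\epsilon/(4\sqrt k)$ in Corollary 2.6. Then $\mathrm{TV}_m(\mu,u)\gtrsim\epsilon\sqrt{m/k}$. On the other hand, $\mathrm{TV}_k(\mu,u)\le\sqrt k\,\zeta=\epsilon/4$, so the adversary can make $\mu$ and $u$ indistinguishable, as in [QV18].

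**Proposition 2.9.** *Let $\mu\in\mathcal P_{s,d}$, $\omega=0$, and $\epsilon\le0.4$. Against an additive adversary, $\widetilde O(t/\epsilon^2)$ batches suffice, with unlimited computation, for error $O(\epsilon\sqrt{m\Lambda/k})$ in $\mathrm{TV}_m$.*

*Proof.* Consider a class of distributions whose Yatracos sets have VC dimension $v$. Jain and Orlitsky [JO20b, arXiv version, Theorem 3] learn it to error $3\,\mathrm{opt}+O(\epsilon\sqrt{\Lambda/k'})$ from $O(v\log(k'/\epsilon)/\epsilon^2)$ batches of size $k'$. Here $\mathrm{opt}$ is the distance from the target to the class.

View each of our batches as $k'=\lfloor k/m\rfloor$ samples from $\mu^{\otimes m}$. The set $\mathcal P_{s,d}$ lies in at most $n^s$ subspaces of dimension at most $t$. So it has an $(\epsilon/k)$-net in $\ell_1$ of size $n^s\,O(k/\epsilon)^t$. The $m$-th powers of the net form a class with $v=\widetilde O(t)$ and $\mathrm{opt}\le\epsilon m/k$. ∎

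## 3 SDP for Tests of Small Variance

Let $\mathcal D$ be the family of $2n-1$ *dyadic* intervals obtained by repeatedly halving $[n]$. Every point lies in at most $\chi=\lceil\log_2n\rceil+1$ of them, and every interval is a disjoint union of at most $2\chi$ of them. Put
$$L=2\chi\ell,\qquad\sigma^2=\frac1m+\frac\Lambda k,\qquad\Phi x=(x(I))_{I\in\mathcal D}.$$
For a matrix $\Sigma$ indexed by $\mathcal D$, define $g_\Sigma\in\mathbb R^n$ by $g_\Sigma(a)=\sum_{I\ni a}\Sigma_{II}$.

**Definition 3.1.** For a distribution $\nu$, let $\mathcal K(\nu)$ be the set of matrices $\Sigma\succeq0$ such that:

1. $\Sigma_{II'}=0$ whenever $I\ne I'$ and $I\cap I'\neq\emptyset$.
2. $g_\Sigma(a)\le1$ for all $a\in[n]$.
3. $\mathrm{tr}\,\Sigma\le L$.
4. $\langle\nu,g_\Sigma\rangle\le\sigma^2$.
5. There is a symmetric $U$ with $|\Sigma_{II'}|\le U_{II'}$ for all $I,I'$ and $U\preceq L\cdot\mathrm{Diag}(\Sigma)$.

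Define the seminorms $|x|_\Sigma=\|\Sigma^{1/2}\Phi x\|_2$ and $\|x\|_\nu=\max_{\Sigma\in\mathcal K(\nu)}|x|_\Sigma$.

Optimizing a linear function over $\mathcal K(\nu)$ is a semidefinite program of polynomial size. The set is closed under scaling by $[0,1]$, and only Constraint 4 depends on $\nu$. Constraints 1 and 2 give $|e_a|_\Sigma^2=g_\Sigma(a)\le1$. Hence $|x|_\Sigma\le\|x\|_1$, and
$$V_\Sigma(\nu)\triangleq\mathbb E_{X\sim\mathrm{Mul}_k(\nu)}|X-\nu|_\Sigma^2=\frac1k\big(\langle\nu,g_\Sigma\rangle-|\nu|_\Sigma^2\big).$$

**Lemma 3.2.** *Let $h=\sum_Ic_I\mathbf 1_I$, where the sum is over at most $L$ disjoint dyadic intervals and $|c_I|\le1$. Then for all $x\in\mathbb R^n$,*
$$|\langle x,h\rangle|\le\|x\|_\nu\big(1+\langle\nu,h^2\rangle/\sigma^2\big).$$

*Proof.* Let $\lambda=(1+\langle\nu,h^2\rangle/\sigma^2)^{-1}$ and $\Sigma=\lambda^2cc^\top$. Then $g_\Sigma=\lambda^2h^2$, and Constraints 1–4 hold. Constraint 5 holds with $U=\lambda^2|c||c|^\top$ by Cauchy–Schwarz. Finally, $|x|_\Sigma=\lambda|\langle x,h\rangle|$. ∎

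The next lemma shows that an accurate estimate of the mean also predicts variances accurately, even for matrices of high rank.

**Lemma 3.3.** *If $\Sigma\in\mathcal K(\nu)$, then $|\langle x,g_\Sigma\rangle|\le3\|x\|_\nu$ for all $x$. Consequently, $|V_\Sigma(\nu)-V_\Sigma(\mu)|\le5\|\nu-\mu\|_\nu/k$ for every distribution $\mu$.*

*Proof.* Let $G(I)=\sum_{I'\supseteq I}\Sigma_{I'I'}$. For $y\in[0,1)$, put
$$\mathcal I_y=\{I\in\mathcal D:\ G(I)-\Sigma_{II}\le y<G(I)\}.$$
As $I$ runs through the dyadic intervals containing $a$, the ranges $[G(I)-\Sigma_{II},G(I))$ tile $[0,g_\Sigma(a))$. So the members of $\mathcal I_y$ are disjoint, and their union is $A_y=\{a:g_\Sigma(a)>y\}$.

Split $\mathcal I_y$ into at most $1+|\mathcal I_y|/L$ groups of size at most $L$. Applying Lemma 3.2 to each group gives
$$|x(A_y)|\le\|x\|_\nu\big(1+|\mathcal I_y|/L+\nu(A_y)/\sigma^2\big).$$
Now integrate over $y$. We have $\int x(A_y)\,dy=\langle x,g_\Sigma\rangle$, $\int|\mathcal I_y|\,dy=\mathrm{tr}\,\Sigma\le L$, and $\int\nu(A_y)\,dy\le\sigma^2$. This proves the first claim. The second follows because $\big||\nu|_\Sigma^2-|\mu|_\Sigma^2\big|\le2|\nu-\mu|_\Sigma$. ∎

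## 4 Filtering Algorithm and Analysis

**Theorem 4.1.** *Let $1\le m\le k$ and let $\epsilon$ be smaller than an absolute constant. Suppose that $\mathrm{TV}_m(\mu,\mu')\le\eta$ for some $\mu'\in\mathcal P_{s,d}$. Given $s,d,m,\epsilon,\omega,\eta$ and*
$$N=\widetilde O\big(\min\{n,tm,t^2\}/\epsilon^2\big)$$
*batches generated as in Section 2.2, the algorithm LocalFilter runs in polynomial time. With probability at least $0.9$, it outputs $\nu\in\mathcal P_{s,d}$ with*
$$\mathrm{TV}_m(\mu,\nu)\lesssim\eta+m\omega+\epsilon\sqrt{m\Lambda/k}+\epsilon m\Lambda/k.$$

We may assume that the right-hand side is smaller than any fixed absolute constant, since otherwise the claim is trivial. Put $\rho=\sigma\sqrt{\Lambda/k}+\omega/\epsilon$. The definition of $\sigma$ gives
$$1/k\le\rho,\qquad\epsilon\rho\le(\epsilon+m\omega)\sigma^2,\qquad m\epsilon\rho\le m\omega+\epsilon\sqrt{m\Lambda/k}+\epsilon m\Lambda/k.\tag{2}$$

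### 4.1 Algorithm Specification

For weights $w\in[0,1/N]^N$, let $\mu(w)=\sum_iw_iX_i/\|w\|_1$. Define
$$M_\Sigma(w)=\sum_iw_i|X_i-\mu(w)|_\Sigma^2-V_\Sigma(\mu(w)),\qquad M(w)=\max_{\Sigma\in\mathcal K(\mu(w))}M_\Sigma(w).$$
The objective is linear in $\Sigma$, and $M(w)\ge0$ because $\Sigma=0$ is feasible. Let $A$, and then $A'$, be large absolute constants.

> **Algorithm LocalFilter**
>
> 1. Set $w_i=1/N$ for all $i$.
> 2. While $M(w)>A\epsilon\rho^2$:
>    - Find $\Sigma\in\mathcal K(\mu(w))$ with $M_\Sigma(w)\ge M(w)/2$. Set $\tau_i=|X_i-\mu(w)|_\Sigma^2$.
>    - Sort the support of $w$ by decreasing $\tau_i$. Let $F$ be the shortest prefix with $w(F)\ge2\epsilon$.
>    - For each $i\in F$, multiply $w_i$ by $1-\tau_i/\max_{j\in F}\tau_j$.
> 3. Apply Lemma 2.8 to $\mu(w)$ with $\theta=A'm\epsilon\rho+11\eta$, and output the result.

Computing $M(w)$ only to additive accuracy $\epsilon\rho^2$ affects just the constants below.

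### 4.2 Deterministic Condition

**Definition 4.2.** The honest batches are *good* if, for an absolute constant $C_0$ and every $\Sigma\in\mathcal K(\mu)$:

- (I) $\big|\frac1N\sum_iX_i^\circ-\mu\big|_\Sigma\le C_0\epsilon\rho$.
- (II) $\big|\frac1N\sum_i|X_i^\circ-\mu|_\Sigma^2-V_\Sigma(\mu)\big|\le C_0\epsilon\rho^2$.
- (III) $\sum_i\delta_i|X_i^\circ-\mu|_\Sigma^2\le C_0\epsilon\rho^2$ whenever $\delta\in[0,1/N]^N$ and $\|\delta\|_1\le3\epsilon$.

**Lemma 4.3 (Regularity).** *For $N$ as in Theorem 4.1, the honest batches are good with probability at least $0.9$.*

The proof is in Appendix A. For the rest of this section we assume goodness. Implied constants in the next three lemmas depend only on $C_0$.

Call $w$ *admissible* if $\sum_{S_G}(1/N-w_i)\le\sum_{S_B}(1/N-w_i)$. Admissible weights satisfy $w(S_G)\ge1-2\epsilon$ and $w(S_B)\le\epsilon$. Apply (III) with $\delta_i=1/N-w_i\mathbf 1[i\in S_G]$, and combine it with (I), (II), and Cauchy–Schwarz. For all $\Sigma\in\mathcal K(\mu)$, this gives
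$$\Big|\sum_{S_G}w_i(X_i-\mu)\Big|_\Sigma\lesssim\epsilon\rho,\qquad\Big|\sum_{S_G}w_i|X_i-\mu|_\Sigma^2-V_\Sigma(\mu)\Big|\lesssim\epsilon\rho^2.\tag{3}$$

The algorithm optimizes over $\mathcal K(\mu(w))$, whereas goodness concerns $\mathcal K(\mu)$. We first show that the adversary cannot make the former much larger than the latter.

**Lemma 4.4.** *If $w$ is admissible, then $\mathcal K(\mu(w))\subseteq2\mathcal K(\mu)$. Hence (3) and (III) hold on $\mathcal K(\mu(w))$ with doubled constants.*

*Proof.* Let $\Sigma\in\mathcal K(\mu(w))$. It suffices to show that $\langle\mu,g_\Sigma\rangle\le2\sigma^2$. Otherwise $\lambda=\sigma^2/\langle\mu,g_\Sigma\rangle$ is less than $1/2$, and $\lambda\Sigma\in\mathcal K(\mu)$.

Let $y=\sum_{S_G}w_i(X_i-\mu)$. The corrupted $X_i$ are nonnegative and $\|w\|_1\le1$, so $\mu(w)\ge w(S_G)\mu+y$ entrywise. By Lemma 3.3, (3), and (2),
$$\lambda\sigma^2\ge\langle\mu(w),g_{\lambda\Sigma}\rangle\ge(1-2\epsilon)\sigma^2-3\|y\|_\mu\ge\big(1-O(\epsilon+m\omega)\big)\sigma^2.$$
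This contradicts $\lambda<1/2$. ∎

### 4.3 Key Geometric Lemma

**Lemma 4.5 (Soundness).** *Let $w$ be admissible, and put $\hat\mu=\mu(w)$ and $\Delta=\|\hat\mu-\mu\|_{\hat\mu}$. Then $\Delta\lesssim\epsilon\rho+\sqrt{\epsilon M(w)}$.*

*Proof.* Fix $\Sigma\in\mathcal K(\hat\mu)$. Put $r=|\hat\mu-\mu|_\Sigma\le\Delta$, $\tau_i=|X_i-\hat\mu|_\Sigma^2$, and $T=\sum_{S_B}w_i\tau_i$. Expanding the squares around $\mu$ and using (3) gives
$$\sum_{S_G}w_i\tau_i=V_\Sigma(\mu)+w(S_G)r^2\pm O(\epsilon\rho^2+\epsilon\rho\Delta).$$
By Lemma 3.3 and (2), $|V_\Sigma(\mu)-V_\Sigma(\hat\mu)|\le5\rho\Delta$. Therefore
$$T+w(S_G)r^2=M_\Sigma(w)\pm O(\epsilon\rho^2+\rho\Delta).\tag{4}$$

Since $\sum_iw_i(X_i-\hat\mu)=0$, we also have
$$w(S_G)(\hat\mu-\mu)=\sum_{S_G}w_i(X_i-\mu)+\sum_{S_B}w_i(X_i-\hat\mu).$$
By (3) and Cauchy–Schwarz, $r\lesssim\epsilon\rho+\sqrt{\epsilon T}$. Choose $\Sigma$ so that $r=\Delta$, and bound $T$ using (4). This yields $\Delta^2\lesssim\epsilon^2\rho^2+\epsilon M(w)+\epsilon\rho\Delta$, which implies the claim. ∎

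### 4.4 Analyzing the Filter

**Lemma 4.6 (Progress).** *An iteration of the loop preserves admissibility and shrinks the support of $w$.*

*Proof.* Write $M=M(w)>A\epsilon\rho^2$. Lemma 4.5 gives $\Delta^2\lesssim\epsilon M$, and hence $\rho\Delta\lesssim M/\sqrt A$. For the matrix $\Sigma$ chosen by the algorithm, (4) gives
$$T\ge M/2-O(\epsilon+A^{-1/2})M\ge M/4.$$

Since $1/N\le\epsilon$, we have $w(F)\le3\epsilon$. Let $T_G=\sum_{S_G\cap F}w_i\tau_i$. By (III),
$$T_G\le2\sum_{S_G\cap F}w_i|X_i-\mu|_\Sigma^2+6\epsilon\Delta^2\le O(A^{-1}+\epsilon^2)M\le M/10.$$
As $w(S_G\cap F)\ge\epsilon$, the smallest score in $F$ is at most $T_G/\epsilon$. So the corrupted batches outside $F$ contribute at most $T_G$ to $T$, and
$$\sum_{S_B\cap F}w_i\tau_i\ge M/4-T_G>T_G.$$
The update removes weight from $i\in F$ in proportion to $w_i\tau_i$. It therefore removes more weight from $S_B$ than from $S_G$. It also sets the weight of the top-scoring batch to zero. ∎

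*Proof of Theorem 4.1.* By Lemmas 4.3 and 4.6, with probability at least $0.9$ the loop stops within $N$ iterations at an admissible $w$. Lemma 4.5 then gives $\Delta\le A'\epsilon\rho\le\theta/m$.

It remains to verify (1). By subadditivity of $\varphi$, it suffices to consider families of at most $L$ disjoint dyadic intervals. Let $c_I$ be the maximizer in $\varphi(\hat\mu(I),\mu(I))$, and put $h=\sum_Ic_I\mathbf 1_I$. By Lemma 3.2 and $\Delta/\sigma^2\le m\Delta\le\theta$,
$$\sum_I\varphi(\hat\mu(I),\mu(I))\le\langle\hat\mu-\mu,h\rangle-\theta\langle\hat\mu,h^2\rangle\le\Delta+\Big(\frac\Delta{\sigma^2}-\theta\Big)\langle\hat\mu,h^2\rangle\le\frac\theta m.$$
Lemma 2.8 gives error $O(\theta)$, and (2) turns this into the stated bound. ∎

## 5 Computational Lower Bounds

Throughout this section, $d=0$ and $\eta=\omega=0$.

### 5.1 Statistical Queries

Let $P$ be a distribution on batches. Given $\psi:[n]^k\to[0,1]$ with $p=\mathbb E_P\psi$, the oracle $\mathrm{VSTAT}_P(N)$ may return any number within $\max\{1/N,\sqrt{p(1-p)/N}\}$ of $p$. This models access to $N$ batches [FGR+17].

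**Theorem 5.1.** *Let $5\le s\le n$, $m\le k$, $\epsilon\le1/2$, and $1\le\tau\le\sqrt k$, with $\alpha\triangleq\tau\epsilon\sqrt{m/k}\le1/2$. Suppose an algorithm makes $Q$ queries to $\mathrm{VSTAT}_P(N)$. Suppose that whenever $P=(1-\epsilon)\mu^{\otimes k}+\epsilon P'$ with $\mu\in\mathcal P_{s,0}$, it outputs $\nu$ with $\mathrm{TV}_m(\mu,\nu)\le\alpha/100$ with probability at least $2/3$. For a large absolute constant $C$, put*
$$n_0=\min\{n,sm,s^2\},\qquad\Gamma=C\tau^6(\tau^2+\ln(sQ))^2.$$
*If $\Gamma\le n_0$, then $N\ge n_0/(\Gamma\epsilon^2)$.*

The error of Theorem 4.1 corresponds to $\tau=O(\Lambda)$. For this $\tau$ and polynomial $Q$, the loss $\Gamma$ is polylogarithmic.

*Proof.* **The instances.** Put $r=\lfloor s/5\rfloor$ and $q=\lfloor\min\{r,m,k/\tau^2,n/(2r)\}\rfloor\ge1$. Then $qr\gtrsim n_0/\tau^2$. We use only the first $2qr$ symbols, and $u$ now denotes the uniform distribution on them.

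Divide these symbols into $r$ blocks, each made of $q$ adjacent pairs. Draw $v$ by choosing one pair in each block uniformly and setting it to $(1,-1)$ or $(-1,1)$ at random. All other entries of $v$ are zero. Let $b=\tau\sqrt{q/k}\le1$ and $a=\epsilon b/(1-\epsilon)\le b$. With products taken entrywise, define
$$\mu_v=u(1+av),\qquad P_v=(1-\epsilon)\mu_v^{\otimes k}+\epsilon\,(u(1-bv))^{\otimes k},\qquad P_0=u^{\otimes k}.$$
The distribution $\mu_v$ has at most $3r+2\le s$ pieces. Corollary 2.6 applies with $\zeta=a/\sqrt q$, because $q\le m$, and gives $\mathrm{TV}_m(\mu_v,u)\ge\alpha/44$. So no output is correct for both $P_0$ and $P_v$.

**Correlations.** For independent $v,v'$, let $S=\langle v,v'\rangle/2$. This is a sum of $r$ independent symmetric variables in $\{0,\pm1\}$, each of variance $1/q$. Let $Z,Z'$ be independent, each equal to $a$ with probability $1-\epsilon$ and to $-b$ otherwise. Then
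$$\mathrm{Cor}(v,v')\triangleq\mathbb E_{P_0}\Big[\Big(\frac{P_v}{P_0}-1\Big)\Big(\frac{P_{v'}}{P_0}-1\Big)\Big]=\mathbb E_{Z,Z'}\Big(1+\frac{ZZ'S}{qr}\Big)^k-1.$$
We have $\mathbb EZ=0$ and $|\mathbb EZ^j|\le2\epsilon b^j$. With $y=\tau^2|S|/r\le\tau^2$, the binomial expansion gives
$$|\mathrm{Cor}(v,v')|\le4\epsilon^2\sum_{j\ge2}y^j/j!\le2\epsilon^2y^2e^y.$$

Put $x=\tau^2+2\ln(100sQ)$ and $y_0=3x\tau^2/\sqrt{qr}$. For large $C$ we have $y_0^2\le\Gamma/(24n_0)\le1$. Since $q\le r$, Fact 2.1 shows that $y\le y_0$ except with probability $2e^{-x}$. On that event, $|\mathrm{Cor}(v,v')|\le\gamma\triangleq6\epsilon^2y_0^2$.

**One query.** Fix $\psi$, and let $p_v$ and $p_0$ be its means under $P_v$ and $P_0$. Let $E$ be the set of $v$ with $p_v-p_0>\sqrt{2\gamma\,\mathrm{Var}_{P_0}\psi}$, and let $\pi=\Pr[v\in E]$. Cauchy–Schwarz in $L^2(P_0)$ gives
$$2\gamma\pi^2\le\mathbb E\big[\mathbf 1_E(v)\mathbf 1_E(v')\,\mathrm{Cor}(v,v')\big]\le\gamma\pi^2+4\epsilon^2\tau^4e^{\tau^2-x}.$$
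Hence $\pi^2\le s^2e^{\tau^2-x}$, that is, $\pi\le1/(100Q)$. The same bound holds for deviations of the opposite sign.

For every other $v$, the difference $\delta=|p_v-p_0|$ satisfies
$$\delta^2\le2\gamma p_0(1-p_0)\le4\gamma\max\{p_v(1-p_v),\delta\}.$$
If $N\le1/(4\gamma)$, then $p_0$ is a valid answer for $\mathrm{VSTAT}_{P_v}(N)$.

**Conclusion.** Suppose $N\le1/(4\gamma)$, and answer every query with its mean under $P_0$. For each setting of the algorithm's random bits, all $Q$ answers are valid for $P_v$ with probability at least $0.98$ over $v$. The output is correct for $P_0$ with probability at least $2/3$. So for some $v$ and some valid oracle, the algorithm succeeds on $P_v$ with probability at most $1/3+0.02$, a contradiction. Thus $N>1/(4\gamma)\ge n_0/(\Gamma\epsilon^2)$. ∎

### 5.2 Reduction From Planted Clique

The *planted clique conjecture* concerns distinguishing $G(V,1/2)$ from the same graph with a clique planted on $\lceil V^{1/2-\gamma}\rceil$ random vertices. It states that for every constant $\gamma>0$, every randomized polynomial-time test has advantage $o(1)$.

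**Theorem 5.2.** *Fix constants $\beta>0$, $\xi\in(0,1)$, and $C\ge1$, and let $m=\lceil s^\beta\rceil$. Under the planted clique conjecture, no $\mathrm{poly}(n,k,1/\epsilon)$-time algorithm has the following guarantee for all $s\le n$, all $k\ge m$, and all sufficiently small $\epsilon$. Against an additive adversary, it uses*
$$N\le\min\{sm,s^2\}^{1-\xi}\,(\log(nk)/\epsilon)^C$$
*batches and, with probability at least $2/3$, learns any $\mu\in\mathcal P_{s,0}$ to error $\alpha\triangleq\epsilon^{2/3}\sqrt{m/k}$ in $\mathrm{TV}_m$.*

The error allowed here is much larger than that of Theorem 4.1. The hard instances have $k$ polynomially larger than $m$, so our evidence for the endpoint $m=k$ comes from Theorem 5.1 alone.

*Proof.* **Parameters.** Let $s\to\infty$ and $\gamma=\xi/(100C)$. Let $n$ be a power of two with $n\asymp s\min\{s,m\}/\ln^3s$. Put
$$\epsilon=n^{-12\gamma},\qquad\kappa=\lceil(2n)^{1/2-\gamma}\rceil,\qquad K=2mn^5,\qquad k=Kn/2.$$
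Then $\kappa=o(s)$ and $s=o(n)$, and the algorithm asks for $N\le n$ batches. Let $b$ be the power of two with $s/6<\kappa b\le s/3$.

Given a graph on $2n$ vertices, take the $n\times n$ adjacency matrix between its two halves. Let $x,y\in\{0,1\}^n$ indicate the planted clique in the two halves, with $x=y=0$ if there is none. Split the columns into consecutive blocks of size $b$. In the planted case, with probability $1-o(1)$, both $\|x\|_1$ and $\|y\|_1$ lie in $[\kappa/3,\kappa]$, and every block contains at most $\ln n$ clique vertices. The last claim holds because a block contains fewer than one clique vertex in expectation.

**Step 1: Gaussian entries.** Let $\lambda=1/(10\sqrt{\ln n})$, and let $\phi_a$ be the density of $\mathcal N(a,1)$. Replace each entry $1$ by a draw from $\phi_\lambda$. Replace each entry $0$ by a draw from the density proportional to $(2\phi_0-\phi_\lambda)_+$.

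The function $2\phi_0-\phi_\lambda$ is nonnegative below $6\sqrt{\ln n}$, so its negative part has mass at most $n^{-10}$. The resulting matrix is thus within $o(1)$ in total variation of $\lambda xy^\top+G$, where $G$ has independent standard Gaussian entries.

**Step 2: an honest majority.** Let $B\in\{0,1\}^{N\times n}$ have independent entries of mean $p=\epsilon/(\kappa\ln n)$. Put
$$R=\frac{p\mathbf 1\mathbf 1^\top-B}{\sqrt{pn}\,\ln n}.$$
Since $pn\ge\ln n$, Fact 2.2 and Markov's inequality give $\|R\|\le1$ with probability $1-o(1)$. Let $H$ be the block-diagonal matrix whose blocks are normalized $b\times b$ Hadamard matrices.

Multiply our matrix by $R$ on the left, add independent $\mathcal N(0,I-RR^\top)$ noise to each column, and multiply by $H^\top$ on the right. The result is $\lambda(Rx)(Hy)^\top+G'$, where $G'$ is again standard Gaussian.

Call row $i$ honest if $(Bx)_i=0$. Each row fails to be honest with probability at most $\epsilon/\ln n$. So with probability $1-o(1)$, at most $\epsilon N$ rows are not honest. Conditionally on $x,y,B$, all rows are independent, and the honest ones have law $\mathcal N(\vartheta,I_n)$, where
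$$\vartheta=\frac{\lambda p\|x\|_1}{\sqrt{pn}\,\ln n}\,Hy.$$
In the planted case, $\vartheta$ has at most $\kappa b\le s/3$ nonzero entries. Since $\|Hy\|_\infty\le\ln n/\sqrt b$, it also satisfies
$$\|\vartheta\|_2\asymp\frac{\sqrt\epsilon\,n^{-\gamma}}{\ln^2n},\qquad\frac{\|\vartheta\|_\infty^2}{\|\vartheta\|_2^2}\le\frac{18\ln^2n}{s}.\tag{5}$$

**Step 3: batches.** Replace each entry $g$ by the nonnegative integer nearest to $K+\sqrt K\,g$. A Poisson variable of mean $K'$ is within $O(K'^{-1/2})$ in total variation of a rounded $\mathcal N(K',K')$ [CGS11, Chapter 7]. Since $|\vartheta_j|\le1$, changing the variance from $K+\sqrt K\vartheta_j$ to $K$ costs a further $O(K^{-1/2})$. So, up to total error $O(n^2K^{-1/2})=o(1)$, the honest rows have independent $\mathrm{Poi}(K+\sqrt K\vartheta_j)$ entries.

Read each row as a multiset of symbols, order it at random, and keep the first $k$ symbols, padding if necessary. With probability $1-o(1)$, no honest row needs padding. Up to this error, the honest batches are i.i.d. samples from
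$$\mu_j=\frac{1+z_j}n,\qquad z_j=\frac{\vartheta_j-\bar\vartheta}{\sqrt K+\bar\vartheta},\qquad\bar\vartheta=\frac1n\sum_j\vartheta_j.$$
This distribution has at most $2s/3+1\le s$ pieces, and it equals $u$ if there is no clique.

**Step 4: the test.** In the planted case, $\vartheta$ is supported on $o(n)$ coordinates. So the quantity $\zeta$ of Corollary 2.6 satisfies $\zeta\asymp\|\vartheta\|_2/\sqrt k$. By (5), $\|z\|_\infty^2/\zeta^2\lesssim n\ln^2n/s=o(m)$, and also $\sqrt m\,\zeta=o(1)$. The corollary gives
$$\mathrm{TV}_m(\mu,u)\gtrsim\|\vartheta\|_2\sqrt{m/k}\asymp\alpha\,n^\gamma/\ln^2n.$$

Run the learner to obtain $\nu$, put $\theta=11\alpha$, and report a clique exactly when $D(\nu,u)\ge\theta/m$. Suppose the learner succeeds. If there is no clique, Lemma 2.5(2) shows that none is reported. If there is a clique and none is reported, Lemma 2.5(1) gives $\mathrm{TV}_m(\nu,u)\le110\alpha$. Then $\mathrm{TV}_m(\mu,u)\le111\alpha$, contradicting the last display. The test therefore has advantage at least $1/3-o(1)$. ∎

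## Appendix A: Concentration

We prove Lemma 4.3. Couple each honest sample with a sample from $\mu$, independently, so that the two differ with probability at most $\omega$. This produces i.i.d. vectors $X_i^*\sim\mathrm{Mul}_k(\mu)$. We establish goodness for these first, and then transfer it to the $X_i^\circ$. All suprema are over $\Sigma\in\mathcal K(\mu)$.

### A.1 Technical Ingredients

Let $W$ be the diagonal matrix with $W_{II}^2=\mu(I)+\sigma^2/L$. Put
$$Z_i=\sqrt k\,W^{-1}\Phi(X_i^*-\mu),\qquad\widetilde\Sigma=W\Sigma W.$$
Then $|X_i^*-\mu|_\Sigma^2=\langle\widetilde\Sigma,Z_iZ_i^\top\rangle/k$. Constraints 3 and 4 bound the trace of $\widetilde\Sigma$. Evaluating Constraint 5 on the vector $(W_{II})_I$ bounds the sum of its entries in absolute value. Together they give
$$\mathrm{tr}\,\widetilde\Sigma\le2\sigma^2,\qquad\sum_{I,I'}|\widetilde\Sigma_{II'}|\le L\,\mathrm{tr}\,\widetilde\Sigma\le2L\sigma^2.\tag{6}$$

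Let $n_*=\min\{2n,\chi Lm\}+\chi L$. By the definition of $\ell$,
$$L\le\min\{n_*,L^2\}=\widetilde O(\min\{n,tm,t^2\}).$$

**Lemma A.1.** *Let $\xi_i$ be independent random signs. If $N$ exceeds $\min\{n_*,L^2\}/\epsilon^2$ by a sufficiently large polylogarithmic factor, then*
$$\mathfrak R\triangleq\mathbb E\sup_\Sigma\Big|\frac1N\sum_i\xi_i|X_i^*-\mu|_\Sigma^2\Big|\le\frac{\epsilon\sigma^2}k.$$

*Proof.* Let $E=\frac1N\sum_i\xi_iZ_iZ_i^\top$. By (6) and Constraint 1,
$$\frac{k\mathfrak R}{2\sigma^2}\le\min\Big\{\mathbb E\|E\|,\ \ \mathbb E\max_I|E_{II}|+L\,\mathbb E\max_{I\cap I'=\emptyset}|E_{II'}|\Big\}.\tag{7}$$
Write $Z$ for a copy of $Z_i$, and put $\psi(a)=W^{-1}\Phi e_a$. Then $Z=k^{-1/2}\sum_{j\le k}(\psi(Y_j)-\mathbb E\psi)$, where the $Y_j\sim\mu$ are independent. Recall that $\sigma^{-2}\le m\le k$.

*The spectral bound.* Cauchy–Schwarz gives $\langle y,\psi(a)\rangle^2\le\chi\sum_{I\ni a}y_I^2/W_{II}^2$. Taking expectations shows that $\mathbb EZZ^\top\preceq\mathbb E\psi\psi^\top\preceq\chi I$. Moreover,
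$$\mathbb E\|\psi\|^2=\sum_I\frac{\mu(I)}{W_{II}^2}\le\min\{2n,\chi Lm\},\qquad\|\psi(a)\|^2\le\chi Lk.$$
By Fact 2.1, $\Pr[\|Z\|>4x\sqrt{n_*}]\le2e^{-x}$ for $x\ge1$. Hence $(\mathbb E\max_i\|Z_i\|^4)^{1/2}=\widetilde O(n_*)$. Taking $R$ to be a large constant times $n_*\ln^2(2n_*)$, we also get
$$\big\|\mathbb E\,\|Z\|^2ZZ^\top\big\|\le R\chi+\mathbb E\big[\|Z\|^4\,\mathbf 1[\|Z\|^2>R]\big]=\widetilde O(n_*).$$
Fact 2.2 now gives $\mathbb E\|E\|=\widetilde O(\sqrt{n_*/N}+n_*/N)$.

*The entrywise bound.* Each coordinate $Z_I$ has variance at most $1$ and summands bounded by $\sqrt L$. By Fact 2.1, $\Pr[|Z_I|>3x\sqrt L]\le2e^{-x}$ for $x\ge1$. Expanding the fourth moment gives $\mathbb EZ_I^4\le3+L$.

Now let $I,I'$ be disjoint, with masses $p,p'$. Put $f=\mathbf 1_I(Y_1)-p$ and $f'=\mathbf 1_{I'}(Y_1)-p'$. Then $\mathbb Ef^2f'^2\le pp'$ and $\mathbb Eff'=-pp'$, so
$$\mathbb EZ_I^2Z_{I'}^2=\frac{k\,\mathbb Ef^2f'^2+k(k-1)\big(\mathbb Ef^2\,\mathbb Ef'^2+2(\mathbb Eff')^2\big)}{k^2W_{II}^2W_{I'I'}^2}\le3.$$
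Fact 2.2, applied to diagonal matrices, gives
$$\mathbb E\max_I|E_{II}|=\widetilde O\Big(\sqrt{\frac LN}+\frac LN\Big),\qquad\mathbb E\max_{I\cap I'=\emptyset}|E_{II'}|=\widetilde O\Big(\frac1{\sqrt N}+\frac LN\Big).$$
The second expression in (7) is therefore $\widetilde O(L/\sqrt N+L^2/N)$. For the stated $N$, one of the two expressions is at most $\epsilon/2$. ∎

### A.2 Proof of Lemma 4.3

Put $\rho_0=\sigma\sqrt{\Lambda/k}$. Then $\Lambda/k\le\rho_0\le\rho$ and $\mathfrak R\le\epsilon\rho_0^2$.

**Condition (I).** By (6),
$$\sup_\Sigma\Big|\frac1N\sum_iX_i^*-\mu\Big|_\Sigma\le\sqrt{\frac{2L\sigma^2}k}\,\Big\|\frac1N\sum_iZ_i\Big\|_\infty.$$
By Fact 2.2, the last norm has expectation $\widetilde O(1/\sqrt N+\sqrt L/N)$. So the left side has expectation at most $\epsilon\rho_0$.

**Condition (II).** By Fact 2.3, the supremum of the deviation in (II) for the $X_i^*$ has expectation at most $4\mathfrak R\le4\epsilon\rho_0^2$.

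**Condition (III).** Fix $\Sigma$, and apply Fact 2.1 with $v=\sigma^2/k$, $b=2/k$, and $x=y\Lambda$. For $y\ge1$, this gives $\Pr[|X_i^*-\mu|_\Sigma>4y\rho_0]\le2\epsilon^y$. Put $r_i(\Sigma)=(|X_i^*-\mu|_\Sigma^2-16\rho_0^2)_+$. Integrating the tail gives $\mathbb E\,r_i(\Sigma)\lesssim\epsilon\rho_0^2$. By Fact 2.3,
$$\mathbb E\sup_\Sigma\frac1N\sum_ir_i(\Sigma)\lesssim\epsilon\rho_0^2+\mathfrak R\lesssim\epsilon\rho_0^2.$$
This controls (III), because $\sum_i\delta_i|X_i^*-\mu|_\Sigma^2\le48\epsilon\rho_0^2+\frac1N\sum_ir_i(\Sigma)$.

**Diversity.** Let $b_i=\|X_i^\circ-X_i^*\|_1$, so that $|X_i^\circ-X_i^*|_\Sigma\le b_i$. The variable $kb_i/2$ is stochastically dominated by a binomial with $k$ trials and success probability $\omega$. Using $\omega\le\epsilon\rho$ and $1/k\le\rho$, we obtain
$$\mathbb Eb_i\le2\epsilon\rho,\qquad\mathbb Eb_i^2\le4(\omega^2+\omega/k)\lesssim\epsilon\rho^2.$$

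Apply Markov's inequality to the three suprema above and to the averages of $b_i$ and $b_i^2$. With probability at least $0.9$, all five are at most $50$ times their expectations. On this event, (I) and (III) pass from the $X_i^*$ to the $X_i^\circ$ by the triangle inequality.

For (II), use $|X_i^*-\mu|_\Sigma\le4\rho_0+\sqrt{r_i(\Sigma)}$ to get
$$\Big||X_i^\circ-\mu|_\Sigma^2-|X_i^*-\mu|_\Sigma^2\Big|\le2b_i|X_i^*-\mu|_\Sigma+b_i^2\le8\rho_0b_i+r_i(\Sigma)+2b_i^2.$$
The average of the right-hand side is $O(\epsilon\rho^2)$, uniformly in $\Sigma$. Hence all three conditions hold with an absolute constant $C_0$. ∎
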